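\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Ga}{\boldsymbol{\Gamma}}
\newcommand{\Si}{\boldsymbol{\Sigma}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
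\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Polynomial-Time Topology Inference over Simplicial Complexes with a Sampling Budget Nearly Linear in the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many samples a polynomial-time algorithm needs to find the filled triangles of a simplicial complex from streaming edge flows. We use the model of topological least-mean-squares filtering. The graph is known, an observed input drives an unknown Hodge filter of fixed order, and the noisy output is sampled at random, with positive probability on every edge. The input has finite memory, bounded kurtosis, and a known, well-conditioned covariance. Joint estimation of filter and topology in this model has been described as NP-hard and treated heuristically. We give a block-adaptive algorithm whose error decays geometrically to a noise floor, for every complex and every filter. If the first-order upper coefficient has magnitude at least $a$ and the noise variance is at most $\sigma^2$, it recovers all triangles with high probability from $\widetilde O(\Delta_e+\sigma^2/a^2)$ samples of each edge $e$, where $\Delta_e$ counts the edges touching $e$. The filter order affects only the constants. If every edge lies in a number of 3-cliques proportional to $\Delta_e$, the total is $\widetilde O(T+E\sigma^2/a^2)$ for $T$ cliques and $E$ edges, and we show that this is optimal up to logarithmic factors. Finally, fitting the model is NP-hard for filters of order three when only one edge is sampled.
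\end{abstract}

\begin{IEEEkeywords}
Adaptive learning, topological signal processing, topology inference, sample complexity, mirror descent.
\end{IEEEkeywords}

\section{Introduction}

Topological signal processing treats flows on a network with filters built from the Hodge Laplacians of a simplicial complex \cite{BS,YISL}. The graph of the network is often known, while the triangles that should be filled are not. They must be learned from data, usually together with the filter.

Marinucci, Battiloro and Di Lorenzo \cite{MBD} formulated this task for streaming signals that are sampled on random sets of edges. For a known complex, they analyzed a least-mean-squares algorithm, Topo-LMS, and designed its sampling probabilities. For an unknown complex, they arrived at a binary least-squares problem, called it NP-hard, and proposed a thresholded gradient recursion supported by simulations. This leaves open whether the topology can be learned reliably and efficiently, and at what sampling cost.

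The difficulty is that a filter of order $M$ contains the powers of the unknown Laplacian up to the $M$-th. Consider the complete graph on $V$ vertices, which has about $V^3/6$ candidate triangles. One can correlate the output with the input at lag one and treat the other lags as noise. With unit coefficients, their power can be of order $V^{2M}$ on each edge. One can instead regress on all entries of the powers, but for $M\ge2$ this has order $V^4$ unknowns. A search over all complexes keeps the right number of unknowns and takes exponential time. We show that $\widetilde O(V^3)$ samples and polynomial time suffice at a constant noise level, whichever triangles are filled.

Other work on simplicial topology inference uses different signal models. Smoothness priors lead to the method of \cite{BS}, to binary linear programs \cite{SL}, and to block-coordinate descent with convergence to a stationary point of a relaxation \cite{BILM}. State-space methods appear in \cite{Liu,SDIL}. For graphs, a model that pairs polynomials of an unknown shift with time delays was studied in \cite{MM}. We know of no earlier exact-recovery guarantee with a matching sample lower bound for the model of \cite{MBD}.

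The closest mathematical results concern learning a matrix from its products with vectors. Few products suffice when the matrix itself is close to sparse \cite{Amsel1,PN}, which a power of a Laplacian need not be. The algorithms of \cite{Amsel2} handle any finite family with few products, but go through its members, and our family has exponentially many. The method of \cite{JLM} finds spectral approximations by nonnegative combinations of known matrices, using chosen queries. Our observations are passive and incomplete, and they mix several powers.

\noindent\textbf{Contributions.} We work with a fixed filter order and with data generated by the model, under Assumptions 1--3 below.
\begin{itemize}
\item We introduce a block-adaptive algorithm that solves a constant number of convex programs per block. Its error decays geometrically to a noise floor, at a rate that does not depend on the graph, the complex or the filter coefficients (Theorem~\ref{th:conv}).
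\item When the first-order upper coefficient is nonzero, the algorithm recovers the complex exactly. The number of samples per edge is nearly linear in the degree and in the noise-to-signal ratio (Theorem~\ref{th:exact}, our main result).
\item We give explicit sampling probabilities that are optimal up to logarithmic factors on graphs rich in triangles, even among estimators with unlimited computing time (Theorem~\ref{th:lower} and Corollary~\ref{cor:opt}).
\item We prove NP-hardness when a single edge is sampled, so the assumption that all sampling probabilities are positive cannot simply be dropped (Theorem~\ref{th:np}).
\end{itemize}

The main step is Lemma~\ref{le:loc}. It shows that the difference of two Laplacian powers is always detected either by a linearization at the current estimate or by its entries on pairs of adjacent edges. Several tools around it are borrowed. Replacing a gradient by a monotone surrogate follows \cite{KKKS}, and the update is a mirror-descent step \cite{BT}. Splitting the error into a weighted quadratic and a pure power is a matrix analogue of the $\ell_p$ refinement in \cite{AKPS}. Restricting an edge operator to vertex stars goes back to Garland \cite{Garland}.

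\noindent\textbf{Outline.} Section II fixes the model. Section III presents the algorithm and its convergence. Section IV treats exact recovery, sampling design and hardness. Section V concludes, and the appendices contain the proofs.

\noindent\textbf{Notation.} The row $e$ of $\bX$ is $[\bX]_e$, and $\mb 1_e$ is a coordinate vector. We write $\ip{\bX}{\bY}=\Tr(\bX^T\bY)$. The Schatten $q$-norm is $\|\cdot\|_q$, so that $\|\cdot\|_F=\|\cdot\|_2$ and $\|\cdot\|_\infty$ is the operator norm. A symmetric matrix has positive and negative parts $\bX=\bX_+-\bX_-$. For an edge set $\cS$, $\bI_\cS$ is the coordinate projector and $\bX_\cS=\bI_\cS\bX\bI_\cS$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $M$ and on the parameter $\kappa$ below. The symbol $\widetilde O$ hides such constants and logarithmic factors.

\section{Background}

\subsection{Simplicial Complexes and Laplacians}

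\noindent\textbf{Complexes.} Fix a simple graph with $E\ge3$ oriented edges and vertex--edge incidence matrix $\bB_1$. Its $T$ cliques of size three are the \emph{candidate triangles}. Triangle $j$ has a boundary vector $\mb b_j\in\{0,\pm1\}^E$ with $\bB_1\mb b_j=\mb 0$. A complex is given by a vector $\mb t\in\{0,1\}^T$, and its lower and upper Laplacians are
\begin{equation}
\bL_d=\bB_1^T\bB_1,\qquad \bL_u=\sum_{j=1}^T t_j\mb b_j\mb b_j^T .
\end{equation}
If $\boldsymbol\Pi$ is the orthogonal projector onto $\mathrm{im}(\bB_1^T)$, then $\boldsymbol\Pi\bL_d=\bL_d$ and $\boldsymbol\Pi\mb b_j=\mb 0$. In particular $\bL_u\bL_d=\mb 0$.

\noindent\textbf{Local matrices.} Write $e\sim f$ if the edges $e,f$ have a common vertex, including the case $e=f$. Let $\Delta_e=|\{f:f\sim e\}|$, which is less than twice the maximum vertex degree. A symmetric matrix is \emph{local} if its $(e,f)$ entry vanishes unless $e\sim f$. The matrices $\bI$, $\bL_d$ and $\mb b_j\mb b_j^T$ are local.

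\noindent\textbf{Reading a triangle from a row.} Let $e\ne f$ be edges of triangle $j$, meeting at a vertex of degree $s$. Let $\mb g^T$ be the row of $\bB_1$ at that vertex. Then $\bL_u\mb g=\mb 0$ and $[\bL_d\mb g]_e=(s+1)g_e$. Also $[\bL_d]_{e,f}=g_eg_f$ and $[\bL_u]_{e,f}=-g_eg_ft_j$. The known vector $\mb u_{e,j}=g_e\big(\mb g/(s+1)-g_f\mb 1_f\big)$ therefore satisfies
\begin{equation}\label{eq:read}
[\bL_u\mb u_{e,j}]_e=t_j,\quad [\bL_d\mb u_{e,j}]_e=0,\quad \|\mb u_{e,j}\|\le1 .
\end{equation}

\subsection{Observation Model}

Fix $M\ge1$. As in \cite{MBD}, we observe the input $\mb x(n)\in\mathbb R^E$ and the sampled output
\begin{equation}\label{eq:model}
\mb y(n)=\mb D(n)\Big[\sum_{m=0}^M\bH_m\mb x(n-m)+\mb v(n)\Big],
\end{equation}
where $\bH_0=h_0\bI$ and $\bH_m=h_{m,u}\bL_u^m+h_{m,d}\bL_d^m$ for $m\ge1$. The known diagonal matrix $\mb D(n)$ has entries $d_e(n)\in\{0,1\}$. Both $\mb t$ and the coefficient vector $\mb h\in\mathbb R^{2M+1}$ are unknown. Put $\bH=[\bH_0,\dots,\bH_M]$, and let $\xb(n)$ stack $\mb x(n),\dots,\mb x(n-M)$. The constants $\kappa\ge1$ and $\sigma\ge0$ below are known.

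\textit{Assumption 1 (Sampling):} The $d_e(n)$ are independent of each other and of the signals. They equal one with known probabilities $p_e>0$. We write $\mb P=\mathrm{diag}(p_e)$.

\textit{Assumption 2 (Noise):} The $v_e(n)$ are independent of each other and of the input, and identically distributed in time. They have mean zero, $\EE v_e^2\le\sigma^2$ and $\EE v_e^4\le\kappa\sigma^4$.

\textit{Assumption 3 (Input):} For a known integer $\tau$, the vectors $\xb(\tau),\xb(2\tau),\dots$ are i.i.d. They have mean zero and a known covariance $\bI\preceq\Si\preceq\kappa\bI$. Moreover $\EE(\mb u^T\xb)^4\le\kappa(\mb u^T\Si\mb u)^2$ for all $\mb u$.

Standard white Gaussian input satisfies Assumption 3 with $\tau=M+1$ and $\kappa=3$. Inputs that are colored in space and time are also allowed. We use the output only at the times $\tau,2\tau,\dots$, called \emph{snapshots}, so consecutive regressors need not be independent. A \emph{sample} is one observed scalar output. Thus $N$ snapshots cost $N\sum_ep_e$ samples on average.

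\section{Topological Mirror Adaptation}

\subsection{Algorithm Derivation}

\noindent\textbf{Reduction to matrix powers.} Choose signs $s_{m,u},s_{m,d}\in\{\pm1\}$ agreeing with those of $h_{m,u},h_{m,d}$. For $m\ge1$, put
\begin{align*}
\bA_m&=|h_{m,u}|^{1/m}\bL_u+|h_{m,d}|^{1/m}\bL_d,\\
\bJ_m&=s_{m,u}(\bI-\boldsymbol\Pi)+s_{m,d}\boldsymbol\Pi .
\end{align*}
Since $\bL_u\bL_d=\mb 0$, we have
\begin{equation}\label{eq:power}
\bH_m=\bA_m^m\bJ_m .
\end{equation}
Here $\bA_m\succeq\mb 0$ is local, and $\bJ_m$ is symmetric and orthogonal. For lag $0$ we take $\bA_0=|h_0|\bI$ and $\bJ_0=\pm\bI$, and \emph{we use the exponent $1$ for this lag in every formula}.

We run one copy of the algorithm for each of the $2^{2M+1}$ sign patterns, all on the same data. A copy keeps matrices $\widehat\bA_m\succeq\mb 0$ and predicts with $\widehat\bH_m=\widehat\bA_m^m\bJ_m$, using its own signs.

\noindent\textbf{Feasible set.} A copy also divides the edges into a frozen set $\cF$ and an active set $\cA$. The set $\cF$ stays empty in this section and will grow in Section IV. A triangle with a frozen edge is \emph{decided} and carries a value $\hat t_j\in\{0,1\}$. Let
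\[
\bU_1=\bI,\qquad \bU_2=\bL_d,\qquad \bU_3=\sum_{j\ \mathrm{decided}}\hat t_j\mb b_j\mb b_j^T .
\]
Let $\cC$ be the cone of nonnegative combinations of $\bU_1,\bU_2,\bU_3$ and of the matrices $\mb b_j\mb b_j^T$ with $j$ undecided. If all decisions are correct, then $\cC$ contains every $\bA_m$.

\noindent\textbf{Measuring the error.} Let $\bR=\bH-\widehat\bH$, with blocks $\bR_m$. At a snapshot, form
\begin{equation}\label{eq:stat}
\boldsymbol\varepsilon=\mb y-\mb D\widehat\bH\xb,\qquad
\widetilde\bR=\mb P^{-1}\boldsymbol\varepsilon\,\xb^T\Si^{-1}.
\end{equation}
Then $\EE\widetilde\bR=\bR$. There are too few samples to estimate all of $\bR$, so we estimate a projection.

For $\bB\succeq\mb 0$, define the \emph{test space} $\cZ_m(\bB)$ as the set of $E\times E$ matrices $\bZ$ with the following two properties.
\begin{enumerate}
\item For $e\in\cA$, the row $[\bZ]_e$ lies in the span of the vectors $\mb 1_f^T$ and $\mb 1_f^T\bB^{m-1}$ with $f\sim e$.
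\item The matrix $\bI_\cF\bZ$ lies in the span of the three matrices $\bI_\cF\bU_i\bB^{m-1}$ and the $3^m$ products $(\bU_{i_1})_\cF\cdots(\bU_{i_m})_\cF$.
\end{enumerate}
This space has an orthonormal basis with at most $2\Delta_e$ elements supported on each active row $e$, and at most $3+3^m$ further elements supported on the frozen rows.

Let $\bG_m$ be the orthogonal projection of $\bR_m\bJ_m$ onto $\cZ_m(\widehat\bA_m)$. Its coordinates in this basis are linear functionals of $\bR$. We estimate each of them from \eqref{eq:stat} by a median of means over a block of snapshots, and call the resulting matrix $\widehat\bG_m$.

\noindent\textbf{Update.} We use the Bregman divergence of the convex function $\Tr\bY^{2m}$, namely
\[
\cD_m(\bY,\bB)=\Tr\bY^{2m}-\Tr\bB^{2m}-2m\ip{\bB^{2m-1}}{\bY-\bB}.
\]
Given $\bB=\widehat\bA_m$ and $\widehat\bG=\widehat\bG_m$, let $\bQ=\frac12(\widehat\bG+\widehat\bG^T)_+$ and define
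\begin{align}
\Phi(\bY)&=\ip{\widehat\bG}{\bY\bB^{m-1}}+\lambda_m\ip{\bQ^{2-1/m}}{\bY},\label{eq:phi}\\
\bB^{\rm new}&=\arg\min_{\bY\in\cC}\ \cD_m(\bY,\bB)-\mu_m\Phi(\bY).\label{eq:update}
\end{align}
The first term of $\Phi$ resembles an LMS gradient. It is weak in directions where $\bB$ is much smaller than the true matrix, and for $m\ge2$ it vanishes at $\bB=\mb 0$. The second term supplies these directions. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{Topological mirror adaptation (one copy)}\label{alg}
\begin{algorithmic}[1]
\State Set $\widehat\bA_0=\dots=\widehat\bA_M=\mb 0$ and $\cF=\emptyset$.
\For{each block $k=1,2,\dots$}
\State From new snapshots, compute $\widehat\bG_0,\dots,\widehat\bG_M$.
\State \textit{With certification only:} update $\cF$, $\hat{\mb t}$ and $\cC$ as in Section IV-A.
\State Update every $\widehat\bA_m$ by \eqref{eq:update}.
\EndFor
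\end{algorithmic}
\end{algorithm}

\subsection{Stochastic Behavior}

The analysis rests on a deterministic contraction. Its constants involve neither the dimension nor the eigenvalues of the matrices.

\begin{lemma}\label{le:main}
For each $m\ge1$ there are $\lambda_m,\mu_m\in(0,1]$ and $c,C>0$, depending only on $m$, with the following property. Let $\bA,\bB\succeq\mb 0$. Suppose that $\bA-\bB$ is local and agrees on the rows in $\cF$ with a linear combination of $\bU_1,\bU_2,\bU_3$. Let $\bG$ be the projection of $\bA^m-\bB^m$ onto $\cZ_m(\bB)$. Then, for every $\widehat\bG$ and every closed convex set $\cC\ni\bA$ of positive semidefinite matrices, the update \eqref{eq:update} satisfies
\begin{equation}\label{eq:contract}
\cD_m(\bA,\bB^{\rm new})\le(1-c)\cD_m(\bA,\bB)+C\|\widehat\bG-\bG\|_F^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

From now on we use these values of $\lambda_m,\mu_m$ and fix a failure probability $\delta\in(0,1/2]$.

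\begin{theorem}\label{th:conv}
Let Assumptions 1--3 hold, and let the graph, $\mb t$ and $\mb h$ be arbitrary. Run Algorithm~\ref{alg} without certification for $k$ blocks of $N$ snapshots, where $\ell=\ln(Ek/\delta)$ and $N\ge C\ell\max_e\Delta_e/p_e$. One further block selects a copy such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:conv}
\|\widehat\bH-\bH\|_F^2\le C(1-c)^k\|\bH\|_F^2+\frac{C\ell\sigma^2}{N}\sum_e\frac{\Delta_e}{p_e}.
\end{equation}
Moreover, suppose that $\max_{m\ge1}|h_{m,u}|\ge a>0$ and $\|\widehat\bH-\bH\|_F<2^{-M}a$. Then, for any edge $e$ of a triangle $j$, we have $t_j=1$ if and only if $[\widehat\bA_m\mb u_{e,j}]_e>a^{1/m}/2$ for some $m\ge1$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

In particular, take $p_e\propto\Delta_e$ and $\sigma=0$. Then $\widetilde O(\Delta_e)$ samples of each edge determine the complex, for every filter with a nonzero upper coefficient.

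\begin{remark}[Running time]\label{rem:time}
We count operations on real numbers, including eigendecompositions. A block needs polynomially many of them and a constant number of convex programs in at most $T+3$ variables. These programs need not be solved exactly. By first-order optimality, a feasible point with objective gap $\gamma$ has divergence at most $\gamma$ from $\bB^{\rm new}$. By Lemma~\ref{le:basic}, it is within $\gamma^{1/(2m)}$ of $\bB^{\rm new}$ in $\|\cdot\|_{2m}$. The function $\cD_m(\bA,\cdot)$ is a polynomial. Given any upper bound on $\|\mb h\|$, the ellipsoid method therefore attains \eqref{eq:contract} up to an additive tolerance, in time polynomial in $E$ and in the logarithms of the data and the tolerance. A constant multiple of the tolerance is then added to \eqref{eq:conv}. The proof of Theorem~\ref{th:exact} absorbs a tolerance of $ca^2$.
\end{remark}

\section{Exact Topology Inference}

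\subsection{Certifying Edges}

The noise floor in \eqref{eq:conv} is a sum over all edges. Pushing it below the rounding threshold would cost an extra factor of $E$. We avoid this by freezing each edge once its own residual reaches the noise level. All frozen edges together add only a constant number of dimensions to the test spaces, so the noise floor falls as $\cA$ shrinks.

Suppose that $|h_{1,u}|\ge a$ for a known $a>0$, and put $\bar\sigma=\max(\sigma,a)$. In each block, a copy does the following for each active edge $e$.
\begin{enumerate}
\item It computes a median-of-means estimate $\hat w_e$ of the residual power $w_e=\EE\,\varepsilon_e^2/p_e$. If $\hat w_e>4\kappa\bar\sigma^2$, the edge stays active.
\item Otherwise it freezes $e$ and decides every undecided triangle $j$ that contains $e$. By \eqref{eq:read},
\begin{equation}\label{eq:decide}
h_{1,u}t_j=[\widehat\bH_1\mb u_{e,j}]_e+[\bR_1\mb u_{e,j}]_e .
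\end{equation}
The last term is estimated by a median of means. The copy sets $\hat t_j=1$ exactly when the resulting estimate of \eqref{eq:decide} exceeds $a/2$ in magnitude.
\end{enumerate}
As soon as one copy has frozen all edges, we stop and return its vector $\hat{\mb t}$.

\begin{theorem}\label{th:exact}
Let Assumptions 1--3 hold. Let the graph and $\mb t$ be arbitrary, and let $\mb h$ be any filter with $|h_{1,u}|\ge a$. Run Algorithm~\ref{alg} with certification, using
\begin{equation}\label{eq:Nk}
N_k=\Big\lceil C\ln\frac{Ek}{\delta}\,\max_e\frac{\Delta_e+\sigma^2/a^2}{p_e}\Big\rceil
\end{equation}
snapshots in block $k$. With probability at least $1-\delta$, it stops within $k_*=\lceil C\ln(E\|\mb h\|/a)\rceil$ blocks and returns $\hat{\mb t}=\mb t$. The running time is polynomial in the sense of Remark~\ref{rem:time}.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

After the algorithm stops, \eqref{eq:model} is linear in $\mb h$ with known regressors, and the filter can be refined by the Topo-LMS algorithm of \cite{MBD}.

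\subsection{Optimal Sampling Strategies}

For a given sampling rate $\sum_ep_e$, small enough that no probability exceeds one, the maximum in \eqref{eq:Nk} is smallest when
\begin{equation}\label{eq:design}
p_e\ \propto\ \Delta_e+\sigma^2/a^2 .
\end{equation}
This design does not depend on the unknown complex. The expected number of samples in the first $k_*$ blocks is then at most
\begin{equation}\label{eq:total}
C\Big(\sum_e\Delta_e+\frac{E\sigma^2}{a^2}\Big)\,k_*\ln\frac{Ek_*}{\delta}.
\end{equation}
The next bound applies to every estimator, whatever its running time and whichever time instants it uses.

\begin{theorem}\label{th:lower}
Let the input and noise be white Gaussian with variances $1$ and $\sigma^2>0$. Let $\mb h$ be known, with $\eta^2=\sum_{m=1}^M9^mh_{m,u}^2>0$. Suppose that the graph has $\nu\ge8$ edge-disjoint candidate triangles. Consider a sampling pattern over a finite horizon, independent of the signals, with $S$ samples on average. If some estimator recovers every $\mb t$ with probability at least $2/3$, then
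\begin{equation}\label{eq:lower}
S\ge\max\Big\{\frac{2T}{3\log_2(1+E^{2M}\eta^2/\sigma^2)},\ \frac{2\sigma^2}{\eta^2}\,\nu\ln\nu\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

Call a graph \emph{$\vartheta$-clustered} if every edge $e$ lies in at least $\vartheta\Delta_e$ candidate triangles. For a suitable constant $\vartheta>0$, examples include complete graphs, balanced complete tripartite graphs, and triangulated surfaces of bounded degree.

\begin{corollary}\label{cor:opt}
Fix $M$ and $\vartheta,b>0$. Take a $\vartheta$-clustered graph with $E\ge72/\vartheta$, the Gaussian signals of Theorem~\ref{th:lower}, and $\sigma\ge aE^{-b}$. Let $S^*$ be the least average number of samples, over the sampling patterns of that theorem, that allows recovery with probability $2/3$ for every $\mb t$ and every unknown $\mb h$ with $|h_{1,u}|\ge a$ and $\|\mb h\|\le aE^b$. Then
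\[
\frac{c}{\ln E}\Big(T+\frac{E\sigma^2}{a^2}\Big)\le S^*\le C\Big(T+\frac{E\sigma^2}{a^2}\Big)\ln^2E,
\]
where $c,C$ depend only on $M,\vartheta,b$. Algorithm~\ref{alg} with the design \eqref{eq:design} attains the upper bound.
\end{corollary}
\begin{proof}
See Appendix D.
\end{proof}

\subsection{Edges That Are Never Sampled}

The hardness asserted in \cite{MBD} does occur if some $p_e$ may vanish. Suppose that only one edge $e$ is sampled. Unlimited noiseless data then reveal exactly the vectors $\bH_m\mb 1_e$.

\begin{theorem}\label{th:np}
Let $M=3$. Given a graph, an edge $e$ and integer vectors $\mb w_0,\dots,\mb w_3$, it is NP-hard to decide whether some pair $(\mb h,\mb t)$ satisfies $\bH_m\mb 1_e=\mb w_m$ for all $m$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds such a pair whenever one exists.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\section{Conclusions}

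Under Assumptions 1--3, and for a filter of fixed order with $h_{1,u}\ne0$, every complex on a known graph can be recovered exactly in polynomial time. The sampling cost of an edge is governed by its one-hop neighborhood, although its output depends on $M$ hops. On clustered graphs, this cost is optimal up to logarithmic factors.

The result has limits. The constants in our proof grow quickly with $M$, the algorithm is centralized, and we have not tested it numerically. The input is observed on all edges, as in \cite{MBD}, and we also assume that its covariance is known. We do not know whether $\sum_e\Delta_e$ can be replaced by $T+E$ on every graph, or whether the noise dependence of Theorem~\ref{th:exact} can be attained when $h_{1,u}=0$.

\appendices

\section{Proof of Lemma 1}

In this appendix, constants depend only on $m$, and we write
\[
\Ga=\bA-\bB,\qquad \bR=\bA^m-\bB^m,
\]
\[
r=\|\bR\|_F,\qquad \xi=\|\Ga\bB^{m-1}\|_F .
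\]
Besides H\"older's inequality for Schatten norms, we use two standard results.
\begin{itemize}
\item \emph{Ando's inequality} \cite{Ando}. For $\bX,\bY\succeq\mb 0$ and $q\ge1$,
\[
\|\bX^{1/m}-\bY^{1/m}\|_q\le\big\||\bX-\bY|^{1/m}\big\|_q .
\]
\item \emph{The three-lines theorem} \cite[Ch.~2]{Simon}. Let $f$ be a bounded analytic matrix function on the strip $0\le\Re z\le1$. Suppose that $\|f(z)\|_{q_i}\le K_i$ on the line $\Re z=i$, for $i=0,1$. Then $\|f(\theta)\|_q\le K_0^{1-\theta}K_1^\theta$ for $0\le\theta\le1$, where $1/q=(1-\theta)/q_0+\theta/q_1$.
\end{itemize}
We also use the following identity. Let symmetric matrices $\bX,\bY$ have eigenvalues $\alpha_i,\beta_l$, and let $\pi_{il}$ be the squared inner product of the corresponding orthonormal eigenvectors. Then $(\pi_{il})$ is doubly stochastic, and for all functions $f,g$,
\begin{equation}\label{eq:coupling}
\Tr\big(f(\bX)g(\bY)\big)=\sum_{i,l}\pi_{il}f(\alpha_i)g(\beta_l).
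\end{equation}

\subsection{Basic Inequalities}

\begin{lemma}\label{le:basic}
For all $\bA,\bB\succeq\mb 0$:
\begin{itemize}
\item[(a)] $r^2\le\cD_m(\bA,\bB)\le(2m-1)r^2$;
\item[(b)] $\xi^2\le\ip{\bR}{\Ga\bB^{m-1}}$, and hence $\xi\le r$;
\item[(c)] $\|\Ga\|_{2m}\le r^{1/m}$.
\end{itemize}
\end{lemma}
\begin{proof}
By cyclicity of the trace, every term in (a) and (b) expands into traces of the form \eqref{eq:coupling}. It is therefore enough to check them for scalars $\alpha,\beta\ge0$. For (a), we have
\begin{multline*}
\cD_m(\alpha,\beta)-(\alpha^m-\beta^m)^2\\
=2(\alpha-\beta)^2\sum_{i=0}^{m-2}(m-1-i)\alpha^i\beta^{2m-2-i}\ge0 .
\end{multline*}
Each monomial in this sum occurs in $(\sum_{i<m}\alpha^i\beta^{m-1-i})^2$. The expression is thus at most $2(m-1)(\alpha^m-\beta^m)^2$. For (b), use $(\alpha^m-\beta^m)(\alpha-\beta)\ge(\alpha-\beta)^2\beta^{m-1}$. Part (c) is Ando's inequality for $\bA^m$, $\bB^m$ and $q=2m$.
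\end{proof}

\subsection{Localization}

\begin{lemma}\label{le:loc}
Assume the hypotheses of Lemma~\ref{le:main}, with $m\ge2$ and $r=1$. Put $\omega=\xi^{1/m}\le1$. Then
\begin{align}
\|\Ga_-\|_{2m}&\le\omega,\label{eq:neg}\\
\|\bR-\Ga_+^m\|_F&\le C\omega,\label{eq:pure}\\
\|\bG\|_F&\ge4^{-2m}/3-C\omega.\label{eq:detect}
\end{align}
\end{lemma}
\begin{proof}
Lemma~\ref{le:basic} gives $\|\Ga\|_{2m}\le1$.

\emph{Step 1: the negative part.} Let $\mb u$ be a unit eigenvector of $\Ga$ with eigenvalue $\gamma<0$. Since $\bA\succeq\mb 0$, we have $\mb u^T\bB\mb u\ge|\gamma|$. Jensen's inequality gives $\mb u^T\bB^{2m-2}\mb u\ge|\gamma|^{2m-2}$. Evaluating $\xi^2=\Tr(\Ga^2\bB^{2m-2})$ in an eigenbasis of $\Ga$ yields $\xi^2\ge\Tr\Ga_-^{2m}$. This is \eqref{eq:neg}.

\emph{Step 2: mixed products.} Let $i,l\ge0$ be integers with $1\le i+l\le m-1$, and set $\theta=(i+l)/(m-1)$. We claim that
\begin{equation}\label{eq:interp}
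\|\bB^i\Ga\bB^l\|_{2m/(i+l+1)}\le\xi^\theta .
\end{equation}
By continuity in $\bB$, with $\Ga$ fixed, we may assume $\bB\succ\mb 0$. Consider $f(z)=\bB^{iz/\theta}\Ga\bB^{lz/\theta}$. Imaginary powers of $\bB$ are unitary, so $\|f(z)\|_{2m}\le1$ on $\Re z=0$. On $\Re z=1$, work in an eigenbasis of $\bB$, with eigenvalues $\beta_s$. With $\phi=i/(i+l)$, the weighted arithmetic--geometric mean inequality and the symmetry of $\Ga$ give
\[
\|f(z)\|_F^2\le\sum_{s,s'}\Gamma_{ss'}^2\big(\phi\beta_s^{2m-2}+(1-\phi)\beta_{s'}^{2m-2}\big)=\xi^2 .
\]
Since $(1-\theta)/(2m)+\theta/2=(i+l+1)/(2m)$, the three-lines theorem proves \eqref{eq:interp}.

Now $\bR-\Ga^m=(\bB+\Ga)^m-\bB^m-\Ga^m$ is a sum of $2^m-2$ words of length $m$, each containing both letters. Cut each word into pieces with exactly one $\Ga$. By H\"older's inequality, \eqref{eq:interp} and $\|\Ga\|_{2m}\le1$, the word has Frobenius norm at most $\xi^{1/(m-1)}\le\omega$. Also $\|\Ga^m-\Ga_+^m\|_F=\|\Ga_-\|_{2m}^m\le\omega$. This proves \eqref{eq:pure}, and it follows that
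\begin{equation}\label{eq:large}
\|\Ga_+\|_{2m}\ge\|\Ga_+\|_{2m}^m=\|\Ga_+^m\|_F\ge1-C\omega .
\end{equation}

\emph{Step 3: restriction to stars.} A \emph{star} is the set of active edges at a vertex. Let $\cS$ range over the stars of all vertices and the set $\cF$. Define the block-diagonal matrix $\cP\bX=\bigoplus_\cS\bX_\cS$, regarding $\bX_\cS$ as a matrix on $\mathbb R^\cS$. The adjoint $\cP^*$ adds up the blocks.

Let $\bX$ be symmetric and $q\ge1$. We have $|\mb u^T\bX\mb u|^q\le\mb u^T|\bX|^q\mb u$ for unit vectors $\mb u$. Sum this over an eigenbasis of each block. Every edge lies in at most two of the sets $\cS$, so
\begin{equation}\label{eq:pinch}
\|\cP\bX\|_q^q\le2\|\bX\|_q^q .
\end{equation}
By duality, $\|\cP^*\bY\|_q\le2\|\bY\|_q$ for symmetric block-diagonal $\bY$ and $1<q<\infty$.

Each edge has two endpoints, and distinct edges share at most one vertex. As $\Ga$ is local,
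\[
\Ga_\cA=\sum_{\cS\ \mathrm{star}}\Ga_\cS-\mathrm{diag}(\Ga_\cA).
\]
The diagonal entries of $\Ga_\cA$ on $\cA$ occur on the diagonal of $\cP\Ga$. Hence $\|\Ga_\cA\|_{2m}\le3\|\cP\Ga\|_{2m}$. Clearly $\|\Ga_\cF\|_{2m}\le\|\cP\Ga\|_{2m}$.

Write $\Ga_+=\Ga_+^{1/2}(\bI_\cA+\bI_\cF)\Ga_+^{1/2}$. The two summands have the same nonzero eigenvalues as $(\Ga_+)_\cA$ and $(\Ga_+)_\cF$. Together with \eqref{eq:neg}, this gives
\begin{align*}
\|\Ga_+\|_{2m}&\le\|(\Ga_+)_\cA\|_{2m}+\|(\Ga_+)_\cF\|_{2m}\\
&\le4\|\cP\Ga\|_{2m}+2\omega .
\end{align*}
Put $\bK=\cP(\Ga_+)\succeq\mb 0$. By \eqref{eq:neg}, \eqref{eq:large} and \eqref{eq:pinch},
\begin{equation}\label{eq:K}
\|\bK-\cP\Ga\|_{2m}\le2\omega,\qquad \|\bK\|_{2m}\ge\tfrac14-C\omega .
\end{equation}

\emph{Step 4: a test matrix.} Let
\[
\bZ=\cP^*\big((\cP\Ga)^m\big)=\sum_\cS(\Ga_\cS)^m .
\]
An active row $e$ of $\bZ$ is supported on $\{f:f\sim e\}$. Moreover $\bI_\cF\bZ=(\Ga_\cF)^m$ is a combination of the products in the definition of the test space. Thus $\bZ\in\cZ_m(\bB)$. By \eqref{eq:pinch}, $\|\bZ\|_F\le2\|\cP\Ga\|_{2m}^m\le3$.

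Telescoping, H\"older's inequality and \eqref{eq:K} give $\|(\cP\Ga)^m-\bK^m\|_F\le C\omega$. Using \eqref{eq:pure}, we obtain
\[
\ip{\bR}{\bZ}=\ip{\cP\bR}{(\cP\Ga)^m}\ge\ip{\cP(\Ga_+^m)}{\bK^m}-C\omega .
\]
If $\mb u\in\mathbb R^\cS$ is a unit eigenvector of $(\Ga_+)_\cS$ with eigenvalue $\gamma$, then $\mb u^T\Ga_+^m\mb u\ge\gamma^m$ by Jensen's inequality. Therefore $\ip{\cP(\Ga_+^m)}{\bK^m}\ge\Tr\bK^{2m}\ge4^{-2m}-C\omega$. Since $\ip{\bR}{\bZ}=\ip{\bG}{\bZ}\le3\|\bG\|_F$, we get \eqref{eq:detect}.
\end{proof}

\subsection{The Update Points Toward the True Matrix}

Let $\epsilon=\|\widehat\bG-\bG\|_F$ and $\rho=r+\epsilon$, so that $\|\bQ\|_F\le\|\widehat\bG\|_F\le\rho$. H\"older's inequality gives
\begin{equation}\label{eq:dual}
|\ip{\bQ^{2-1/m}}{\bY}|\le\rho^{2-1/m}\|\bY\|_{2m}.
\end{equation}
For $\bY\succeq\mb 0$ and $s=\|\bY^m-\bB^m\|_F$, Lemma~\ref{le:basic} and $\lambda_m\le1$ then yield
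\begin{equation}\label{eq:phibound}
|\Phi(\bY-\bB)|\le\rho s+\rho^{2-1/m}s^{1/m}.
\end{equation}
We claim that, for a suitable $\lambda_m$,
\begin{equation}\label{eq:gain}
\Phi(\Ga)\ge cr^2-C\epsilon^2 .
\end{equation}
It suffices to prove $\Phi(\Ga)\ge cr^2$ when $\epsilon<c_0r$, for some constant $c_0\le1$. Indeed, in the other case \eqref{eq:phibound} gives $|\Phi(\Ga)|\le2\rho^2\le C\epsilon^2$, and $r^2\le C\epsilon^2$.

Scaling $\bA,\bB$ by a factor and $\widehat\bG$ by its $m$-th power, we may assume $r=1$. The hypotheses imply $\Ga\bB^{m-1}\in\cZ_m(\bB)$. By Lemma~\ref{le:basic}(b),
\begin{equation}\label{eq:first}
\Phi(\Ga)\ge\xi^2-\epsilon+\lambda_m\psi,\qquad \psi=\ip{\bQ^{2-1/m}}{\Ga},
\end{equation}
and $|\psi|\le4$ by \eqref{eq:dual}.

Suppose that $\xi,\epsilon\le\xi_0$ for a small constant $\xi_0<1$. This forces $m\ge2$, because $\xi=1$ when $m=1$. Put $c_1=\frac12(4^{-2m}/3)^2$. We have $\bQ\succeq\frac12(\widehat\bG+\widehat\bG^T)$ and $\ip{\bG}{\bR}=\|\bG\|_F^2$. For small $\xi_0$, Lemma~\ref{le:loc} therefore gives
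\[
\ip{\bQ}{\Ga_+^m}\ge\ip{\widehat\bG}{\Ga_+^m}\ge\|\bG\|_F^2-C(\omega+\epsilon)\ge c_1 .
\]
Apply the scalar H\"older inequality to the sum \eqref{eq:coupling} for $\bQ$ and $\Ga_+$:
\[
\ip{\bQ}{\Ga_+^m}\le\ip{\bQ^{2-1/m}}{\Ga_+}^{\frac m{2m-1}}\big(\Tr\Ga_+^{2m}\big)^{\frac{m-1}{2m-1}} .
\]
The last factor is at most one, so $\ip{\bQ^{2-1/m}}{\Ga_+}\ge c_1^2$. By \eqref{eq:neg} and \eqref{eq:dual}, $\psi\ge c_1^2-4\omega\ge c_1^2/2$, after decreasing $\xi_0$ if necessary.

Fix this $\xi_0$ and set $\lambda_m=\xi_0^2/8$. For $\epsilon\le\xi_0$, \eqref{eq:first} gives
\[
\Phi(\Ga)\ge\begin{cases}\xi_0^2/2-\epsilon,&\xi>\xi_0,\\ \lambda_mc_1^2/2-\epsilon,&\xi\le\xi_0 .\end{cases}
\]
Taking $c_0$ small proves \eqref{eq:gain}.

\subsection{Contraction}

The objective in \eqref{eq:update} is convex and coercive, so it has a minimizer. First-order optimality at $\bB^{\rm new}$, tested against $\bA\in\cC$, reads
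\begin{multline*}
\cD_m(\bA,\bB^{\rm new})\le\cD_m(\bA,\bB)-\mu_m\Phi(\Ga)\\
+\mu_m\Phi(\bB^{\rm new}-\bB)-\cD_m(\bB^{\rm new},\bB).
\end{multline*}
Put $s=\|(\bB^{\rm new})^m-\bB^m\|_F$. By \eqref{eq:phibound}, Lemma~\ref{le:basic}(a) and Young's inequality, the second line is at most
\[
\mu_m\big(\rho s+\rho^{2-1/m}s^{1/m}\big)-s^2\le2\mu_m^{1+\frac1{2m-1}}\rho^2 .
\]
Now use \eqref{eq:gain} and $\rho^2\le2r^2+2\epsilon^2$. For a small enough constant $\mu_m$, we get $\cD_m(\bA,\bB^{\rm new})\le\cD_m(\bA,\bB)-cr^2+C\epsilon^2$. Lemma~\ref{le:basic}(a) turns this into \eqref{eq:contract}. \hfill$\square$

\section{Proof of Theorem 1}

\emph{Estimation errors.} Condition on the earlier blocks, so that $\bR=\bH-\widehat\bH$ is fixed. Let $\bZ$ have the shape of $\bR$, with $\|\bZ\|_F\le1$ and with nonzero rows only in a set $\cS$. Then
\[
\ip{\widetilde\bR}{\bZ}=\sum_{e\in\cS}\frac{d_e}{p_e}\big([\bR]_e\xb+v_e\big)\,[\bZ]_e\Si^{-1}\xb .
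\]
This has mean $\ip{\bR}{\bZ}$. By Assumption 3 and Cauchy--Schwarz, the term containing $[\bR]_e\xb$ has $L^2$ norm at most $\kappa p_e^{-1/2}\|[\bR]_e\|\,\|[\bZ]_e\|$. The noise terms are uncorrelated, with variances at most $\sigma^2\|[\bZ]_e\|^2/p_e$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:var}
\EE\ip{\widetilde\bR}{\bZ}^2\le\frac{C}{\min_{e\in\cS}p_e}\Big(\sum_{e\in\cS}\|[\bR]_e\|^2+\sigma^2\Big).
\end{equation}

We use the median-of-means bound \cite{LM} in the following form. Let $L\ge1$, and take $N\ge CL$ i.i.d.\ variables with variance at most $s^2$. The median of the means of $\lceil8L\rceil$ equal groups has squared error at most $Cs^2L/N$, with probability at least $1-\exp(-L)$.

All copies together compute at most $CE^2$ such estimates per block. With $L=C\ell$, all of them satisfy their bounds, in all blocks, with probability at least $1-\delta$. We work on this event.

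Right multiplication by $\bJ_m$ preserves the norm of each row. Summing \eqref{eq:var} over the bases of the test spaces therefore gives
\begin{multline}\label{eq:err}
\sum_m\|\widehat\bG_m-\bG_m\|_F^2\le\frac{C\ell}N\Big[\sum_{e\in\cA}\frac{\Delta_e}{p_e}\big(\|[\bR]_e\|^2+\sigma^2\big)\\
+\frac{\|\bR\|_F^2+\sigma^2}{\min_ep_e}\Big].
\end{multline}

\emph{The copy with the right signs.} In this copy, $\bR_m\bJ_m=\bA_m^m-\widehat\bA_m^m$ by \eqref{eq:power}. Let $\Psi_i=\sum_m\cD_m(\bA_m,\widehat\bA_m)$ at the start of block $i$. Then $\Psi_1=\|\bH\|_F^2$, and $\|\bR\|_F^2\le\Psi_i$ by Lemma~\ref{le:basic}(a). Combine Lemma~\ref{le:main} with \eqref{eq:err}. The lower bound on $N$ lets the contraction absorb the terms containing $\bR$, and
\[
\Psi_{i+1}\le(1-c)\Psi_i+\frac{C\ell\sigma^2}{N}\sum_e\frac{\Delta_e}{p_e}.
\]
Iterating proves \eqref{eq:conv} for this copy.

\emph{Selection.} Let $\widehat\bH^{(i)}$ be the output of copy $i$, and put $r_i=\|\bH-\widehat\bH^{(i)}\|_F$. Denote the right copy by $*$. Let $\bZ_{il}$ be $\widehat\bH^{(l)}-\widehat\bH^{(i)}$ scaled to unit norm, or zero if the two outputs coincide. On the extra block, estimate each $\ip{\bH-\widehat\bH^{(i)}}{\bZ_{il}}$. By \eqref{eq:var}, the error is at most $\epsilon(r_i+\sigma)$, where $\epsilon^2=C\ell/(N\min_ep_e)\le1/4$.

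The score of copy $i$ is its largest estimate in magnitude. We select a copy with the least score. The score of $*$ is at most $r_*+\epsilon(r_*+\sigma)$. Taking $l=*$ shows that the score of $i$ is at least $r_i-2r_*-\epsilon(r_i+\sigma)$. The selected copy thus has $r_i\le7r_*+4\epsilon\sigma$, which proves \eqref{eq:conv}.

\emph{Rounding.} Every matrix in $\cC$ commutes with $\boldsymbol\Pi$. Hence, in any copy, $\widehat\bH_m$ is symmetric and $|\widehat\bH_m|=\widehat\bA_m^m$. Likewise $|\bH_m|=\bA_m^m$. By \eqref{eq:coupling}, taking absolute values of symmetric matrices does not increase their Frobenius distance. If $\|\widehat\bH-\bH\|_F<2^{-M}a$, Lemma~\ref{le:basic}(c) gives $\|\widehat\bA_m-\bA_m\|_\infty<a^{1/m}/2$ for all $m\ge1$. Finally, $[\bA_m\mb u_{e,j}]_e=|h_{m,u}|^{1/m}t_j$ and $\|\mb u_{e,j}\|\le1$ by \eqref{eq:read}. The rounding rule follows. \hfill$\square$

\section{Proof of Theorem 2}

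Assumption 2 remains true with $\bar\sigma$ in place of $\sigma$, and $\Delta_e+\bar\sigma^2/a^2\le2(\Delta_e+\sigma^2/a^2)$. We may therefore assume $\sigma=\bar\sigma\ge a$. In block $k$, use the estimates of Appendix B with $\ell=\ln(Ek/\delta)$, so that the block fails with probability at most $\delta/(2k^2)$. With probability at least $1-\delta$, no block fails. We work on this event.

\emph{All decisions are correct.} Consider any copy. The residual power satisfies
\[
\|[\bR]_e\|^2\le w_e\le\kappa\|[\bR]_e\|^2+\sigma^2 .
\]
The statistic $\varepsilon_e^2/p_e$ has second moment at most $8\kappa(w_e+\sigma^2)^2/p_e$. By \eqref{eq:Nk}, $|\hat w_e-w_e|\le(w_e+\sigma^2)/2$. This has two consequences.
\begin{itemize}
\item[(i)] An active edge with $\|[\bR]_e\|\le\sigma$ has $\hat w_e\le\frac72\kappa\sigma^2$, so it is frozen in this block.
\item[(ii)] An edge frozen in this block has $\|[\bR]_e\|^2\le w_e\le9\kappa\sigma^2$.
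\end{itemize}
By (ii) and \eqref{eq:var}, the estimate of \eqref{eq:decide} has error at most $C\sigma\sqrt{\ell/(N_kp_e)}<a/2$. Its target is $0$ if $t_j=0$, and has magnitude at least $a$ if $t_j=1$. Hence $\hat t_j=t_j$. This argument does not use the signs of the copy, so whichever copy stops first returns $\mb t$.

\emph{The right copy stops quickly.} Define $\Psi_k$ as in Appendix B, and let $n_k=|\cA|$ at the start of block $k$. At that moment, $\bA_m$ and $\widehat\bA_m$ both lie in $\cC$. An undecided triangle has no frozen edge, so $\bA_m-\widehat\bA_m$ satisfies the hypothesis of Lemma~\ref{le:main} for the current $\cF$. The smaller cone obtained after certification still contains $\bA_m$. Lemma~\ref{le:main} therefore applies to the update.

Suppose that $n_k\ge1$. If the constant in \eqref{eq:Nk} is large enough, Lemma~\ref{le:main} and \eqref{eq:err} give, for a fixed $c_2\in(0,1)$,
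\begin{equation}\label{eq:rec1}
\Psi_{k+1}\le(1-c_2)\Psi_k+\tfrac14c_2\,n_k\sigma^2 .
\end{equation}
The last term also leaves room for the numerical tolerance of Remark~\ref{rem:time}. By (i), every edge that stays active has $\|[\bR]_e\|>\sigma$. Thus
\begin{equation}\label{eq:rec2}
n_{k+1}\sigma^2\le\|\bR\|_F^2\le\Psi_k .
\end{equation}
Put $\Lambda_k=\Psi_k+\frac12c_2n_k\sigma^2$. Then \eqref{eq:rec1} and \eqref{eq:rec2} imply
\[
\Lambda_{k+1}\le(1-c_2/2)\Lambda_k .
\]
We have $\Lambda_1=\|\bH\|_F^2+\frac12c_2E\sigma^2$, and $\Lambda_k\ge\frac12c_2\sigma^2$ as long as an edge is active. The copy therefore stops within $C\ln(E+\|\bH\|_F^2/\sigma^2)$ blocks.

Both Laplacians have absolute row sums at most $3E$. Hence $\|\bH\|_F^2\le E(3E)^{2M}\|\mb h\|^2$. Since $\sigma\ge a$ and $\|\mb h\|\ge a$, the number of blocks is at most $k_*$. \hfill$\square$

\section{Proofs of Theorem 3 and Corollary 1}

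\emph{Theorem 3.} Let $\mb t$ be uniform on a set of $L\ge8$ complexes. Let $I$ be the mutual information, in nats, between $\mb t$ and the samples, given the input and the sampling pattern. Fano's inequality gives
\[
I\ge\tfrac23\ln L-\ln2\ge\tfrac13\ln L .
\]
Since $\mb h$ is known, we may subtract from the output every term that does not contain $\bL_u$.

First take all $L=2^T$ complexes. For every $\mb t$, the signal in a sample has power at most $\sum_mh_{m,u}^2(3E)^{2m}\le E^{2M}\eta^2$. The Gaussian channel bound and Jensen's inequality give $I\le\frac S2\ln(1+E^{2M}\eta^2/\sigma^2)$. This is the first bound in \eqref{eq:lower}.

Next take the $L=\nu$ complexes that fill exactly one of the edge-disjoint triangles. The information is at most the average relative entropy of their observation laws with respect to the law for $\mb t=\mb 0$. Each of the three nonzero rows of $(\mb b_j\mb b_j^T)^m$ has squared norm $9^m/3$. A sample on an edge of $j$ therefore contributes $\eta^2/(6\sigma^2)$ to the relative entropy for $j$, and other samples contribute nothing. The triangles share no edges, so $I\le S\eta^2/(6\nu\sigma^2)$. This is the second bound. \hfill$\square$

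\emph{Corollary 1.} Let $q_e\ge\vartheta\Delta_e$ be the number of candidate triangles containing $e$. Then $\sum_e\Delta_e\le3T/\vartheta$. The upper bound follows from \eqref{eq:total} with $\delta=1/3$, if we stop the algorithm after $O(\ln E)$ blocks.

For the lower bound, give triangle $j$ the weight $\sum_{e\in j}1/q_e$. The total weight is $E$. If $e\sim f$, then $q_f\le\Delta_e\le q_e/\vartheta$. The triangles through an edge $f$ thus have total weight at most $3/\vartheta$. Every triangle contains one of the $3\nu$ edges of a maximal edge-disjoint family of $\nu$ triangles. Hence $\nu\ge\vartheta E/9\ge8$. Now apply Theorem~\ref{th:lower} to the filter whose only nonzero coefficient is $h_{1,u}=a$. \hfill$\square$

\section{Proof of Theorem 4}

It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles \cite{Colbourn}. Let $G_0$ be a nonempty instance with parts $V_1,V_2,V_3$. Orient its edges $V_1\to V_2\to V_3\to V_1$, and let $\mb z$ be the flow equal to one on all of them. We may assume that $\mb z$ has zero divergence, since otherwise no partition exists. In particular, there is an edge from $V_1$ to $V_2$.

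Add two vertices $o,o'$ and the edge $e=(o'\to o)$. Add the edges $o\to x$ and $x\to o'$ for $x\in V_1$, and $y\to o$ for $y\in V_2$. Extend $\mb z$ by zero. The new triangles are exactly $o'ox$ for $x\in V_1$, and $oxy$ for each edge $xy$ from $V_1$ to $V_2$. Every candidate triangle is a directed cycle, so we may take all $\mb b_j\in\{0,1\}^E$.

Let $\bL_*$ be the upper Laplacian of the new triangles. Define
\[
\mb w_0=\mb 0,\quad \mb w_1=\bL_*\mb 1_e,\quad \mb w_2=\bL_*\mb w_1,\quad \mb w_3=\bL_*\mb w_2+\mb z .
\]
The vector $\mb w_1$ vanishes on $G_0$. On $G_0$, the vector $\mb w_2$ is one on the edges from $V_1$ to $V_2$ and zero elsewhere. Every complex that fills all the new triangles therefore has $\bL_u\mb 1_e=\mb w_1$, $\bL_u^2\mb 1_e=\mb w_2$ and
\begin{equation}\label{eq:np}
\bL_u^3\mb 1_e=\bL_*\mb w_2+\sum_{j\subset G_0}t_j\mb b_j .
\end{equation}
A triangle partition of $G_0$ thus gives a solution, with $h_{m,u}=1$ and all other coefficients zero.

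Conversely, let $(\mb h,\mb t)$ be a solution. Each $\mb w_m$ lies in $\ker(\bB_1)$. Projecting onto this space gives $h_{m,u}\bL_u^m\mb 1_e=\mb w_m$ for $m=1,2,3$. For $m=1$, the entry on $xo'$ reads $h_{1,u}t_{o'ox}=1$, so all triangles $o'ox$ are filled. For $m=2$, the entry on $xy$ then reads $h_{2,u}t_{oxy}=1$, so all the new triangles are filled and \eqref{eq:np} holds. For $m=3$, the entry on $e$ gives $h_{3,u}=1$, because $\mb 1_e^T\bL_*^3\mb 1_e>0$. Hence $\sum_{j\subset G_0}t_j\mb b_j=\mb z$, which says that the filled triangles of $G_0$ partition its edges.

The construction takes polynomial time, which proves the first claim. An algorithm that finds a solution whenever one exists would also decide the instance, since we can run it up to its time bound and check the returned partition. \hfill$\square$

\end{document}
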